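# The Price of Tracking in Adaptive Annealing

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how large a change of drift is needed to keep an annealed process within total variation $\epsilon$ of its target at every gain up to $\Gamma$. For objective functions with values in $[0,1]$, the worst-case total is of order $\Gamma/\epsilon$ in every dimension, whereas exact tracking can require a total exponential in $\Gamma$. A single ridge function attains both orders.**

## I. INTRODUCTION

Let $L(w)$ be an objective function on $\mathbb R^d$ with values in $[0,1]$. We take it to be smooth, which here means bounded with bounded derivatives of every order. The leading example is a ridge superposition $\frac1n\sum_i f_i(x_i\cdot w)$. Annealing starts from the standard normal density $p_0$ and raises the gain $\gamma$ from $0$ to $\Gamma$ in the family

$$p_\gamma(w)=e^{\gamma L(w)-A(\gamma)}p_0(w), \tag{1}$$

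where $A(\gamma)$ is the log normalizing constant.

In adaptive annealing, introduced by Barron and Luo [1], a *modifier* $G$ is subtracted from the usual uphill drift:

$$dw_\gamma=\Big[\frac{\sigma^2}{2}\nabla\log p_\gamma(w_\gamma)-G_\gamma(w_\gamma)\Big]d\gamma+\sigma\,dB_\gamma,\qquad w_0\sim p_0. \tag{2}$$

They take $\sigma=1$, while $\sigma=0$ gives a deterministic flow. The density of $w_\gamma$ is exactly $p_\gamma$ when

$$\nabla\cdot(G_\gamma p_\gamma)=(L-L_\gamma)p_\gamma, \tag{3}$$

with $L_\gamma$ the mean of $L$ under $p_\gamma$. The associated Markov chain, with $\gamma_t=t\delta^2$ and independent standard normal $Z_t$, is

$$w_t=w_{t-1}+\frac{\delta^2}{2}\nabla\log p_{\gamma_{t-1}}(w_{t-1})-\delta^2G_t(w_{t-1})+\delta Z_t. \tag{4}$$

Proposition 2 of [1] asserts that this chain tracks (1) in total variation, provided the solution of (3) obeys suitable bounds. How to bound that solution was left unresolved.

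The same equation has since appeared in physics, sampling and optimization [2], [3], [4], and it is now known that its solutions can be enormous. When the weights of two modes change, mass must cross a valley of exponentially small density. This was observed numerically in [5] and quantified in [6], [7]. Chen and Liu [8] give a two-component normal mixture whose annealing path has Wasserstein length at least $\sqrt d\,e^{d/16}/8$. The upper bound in [6] involves a Poincaré constant, for which the general estimate is $e^\gamma$ [9]. The usual response has been to replace (1) by another path [5], [8], [10].

There is a further difficulty. If (3) has a solution of polynomial mean square, then unmodified annealing already succeeds in polynomial time [11]. For finite chains the same holds when (3) is solved up to a small residual [12]. So it may seem that a modifier of moderate size exists only when none is needed.

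However, the aim in [1] is to stay close to $p_\gamma$ in total variation, and (3) is only a means to that aim. We therefore ask how large the modifier must be if the density need only stay within $\epsilon$ of $p_\gamma$ at every gain. We find that the exponential disappears, for every objective function. An average size of $C/\epsilon$ per unit of gain suffices, whatever the dimension, the number of modes or the height of the barriers, and this order cannot be improved. It follows that some modifier makes the chain (4) track in a polynomial number of steps, with no assumption about solutions of (3).

The idea is to move a small cargo of probability at a time, from where $p_\gamma$ is losing mass to where it is gaining mass. While in a valley, the cargo supplies the density that is missing there. The closest precedent we know is due to Olesker-Taylor and Zanetti [13]. They change the stationary law of a chain on a graph by $\epsilon$ and obtain relaxation time $O(\mathrm{diam}^2/\epsilon)$. Here the target moves, the space is unbounded, and the bound must be free of dimension. Our cargo travels by the Maurey–Pisier rotation [14], which is a time change of the heat flow used in [15]. The number of trips is controlled as for the cooling schedules of [16].

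These results concern the size of the modifier. Our formulas involve integrals against $p_\gamma$, and we do not claim that they can be evaluated efficiently.

Section II states the main results, and Sections III and IV prove them. Section V treats the chain (4) and very large gains. Section VI gives a second tracking flow, whose dependence on the starting point is also controlled.

## II. HOW BIG MUST THE MODIFIER BE?

A modifier is a bounded measurable field $G_\gamma(w)$ that is locally Lipschitz in $w$, uniformly in $\gamma$. Write $q_\gamma$ for the density of $w_\gamma$ in (2). We say that $G$ *tracks within $\epsilon$* if $\|q_\gamma-p_\gamma\|_1\le\epsilon$ for all $0\le\gamma\le\Gamma$. Its *size* and *energy* are

$$\mathcal S(G)=\int_0^\Gamma\|G_\gamma\|_\infty\,d\gamma,\qquad \mathcal E(G)=\int_0^\Gamma\mathbb E\|G_\gamma(w_\gamma)\|^2d\gamma,$$

where $\|G_\gamma\|_\infty$ is the supremum of the Euclidean norm. Throughout, $\Gamma\ge1$ and $K=\|\nabla L\|_\infty$. The letters $c$ and $C$ denote positive absolute constants.

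*Theorem 1:* (a) For every $d$, every $L$, every $\sigma\ge0$ and every $0<\epsilon\le1$, there is a modifier that tracks within $\epsilon$, ends with $q_\Gamma=p_\Gamma$, and has

$$\mathcal S(G)\le C\,\Gamma/\epsilon. \tag{5}$$

(b) For every $d$ and every $\Gamma\ge C$, there is a ridge function $L(w)=f(e_1\cdot w)$, with $|f'|,|f''|\le1$, for which the following holds. If $0\le\sigma\le1$ and $0\le\epsilon\le1/100$, then every modifier that tracks within $\epsilon$ has

$$\min\{\mathcal S(G),\mathcal E(G)\}\ge\frac{c\,\Gamma}{\epsilon+e^{-c\Gamma}}. \tag{6}$$

*Remark 1:* The worst-case size is thus of order $\Gamma/\epsilon$ for all $e^{-c\Gamma}\le\epsilon\le1/100$. The bound (5) does not involve the derivatives of $L$. The tolerance is used only along the way, since the final sample is exact.

For flows we can say more.

*Proposition 2:* Let $\sigma=0$ and $0<\epsilon\le1$. There is a modifier for which $q_\Gamma=p_\Gamma$, for which $q_\gamma\ge(1-\epsilon/2)p_\gamma$ everywhere and at every gain, and for which

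$$\mathcal S(G),\ \mathcal E(G)\le\frac{C\Gamma}{\epsilon},\qquad \|G_\gamma\|_\infty\le\frac{C\sqrt\Gamma}{\epsilon},\qquad \Big\|\nabla\log\frac{q_\gamma}{p_0}\Big\|_\infty\le\frac{C\Gamma K}{\epsilon}. \tag{7}$$

*Remark 2:* Two probability densities that dominate a common function of mass $1-m$ are within $2m$ in $L_1$, a fact we use repeatedly. So this flow tracks within $\epsilon$. Its importance weights are at most $1/(1-\epsilon/2)$, and by (6) its energy has the optimal order.

*Remark 3:* Noise can be added to a flow. If $\partial_\gamma q_\gamma=-\nabla\cdot(v_\gamma q_\gamma)$, then the same $q_\gamma$ solves the Fokker–Planck equation of (2) with

$$G_\gamma=-v_\gamma+\frac{\sigma^2}{2}\nabla\log\frac{p_\gamma}{q_\gamma}. \tag{8}$$

Whenever we use (8) the drift is globally Lipschitz, so uniqueness identifies $q_\gamma$ as the density of $w_\gamma$. In particular, the densities of Proposition 2 are realized at any noise level with $\|G_\gamma\|_\infty\le C(\sqrt\Gamma+\sigma^2\Gamma K)/\epsilon$.

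*Remark 4:* Suppose an objective function is unbounded above, and we lower it only on the set $\{L>M\}$. Off that set $p_\gamma$ can only increase, so it changes in $L_1$ by at most $2p_\gamma(L>M)\le2p_\Gamma(L>M)$. In the example of [8], after a rigid motion, the log ratio of target to reference is $\log[(1+e^{2\sqrt d\,e_1\cdot w-2d})/2]$. It is at least $-\log2$, and it exceeds $4d$ with target probability at most $e^{-d/2}$. Truncate it smoothly and apply Proposition 2 with $\Gamma=4d+2$. For $\epsilon\ge2e^{-d/2}$, that exponentially long path is uniformly within $2\epsilon$ of a path of Wasserstein length at most $\sqrt{\Gamma\mathcal E(G)}\le Cd/\sqrt\epsilon$.

## III. FERRYING MASS THROUGH THE GAUSSIAN

For a smooth function $a$, an angle $0\le\theta\le\pi/2$ and a standard normal $Z$, define

$$a_\theta(w)=\mathbb E\,a(w\cos\theta+Z\sin\theta),\qquad J_\theta(w)=-\mathbb E\,[Z\,a(w\cos\theta+Z\sin\theta)].$$

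Then $a_0=a$, while $a_{\pi/2}$ is the constant $\int ap_0$.

Let $X,Y$ be independent standard normals and $W_\theta=X\cos\theta+Y\sin\theta$. The vector $W_\theta$ and its derivative $W'_\theta$ are again independent standard normals, and $X=W_\theta\cos\theta-W'_\theta\sin\theta$. For a test function $h$, the expectation $\mathbb E[a(X)h(W_\theta)]$ therefore equals $\int h\,a_\theta p_0$. Its derivative $\mathbb E[a(X)\nabla h(W_\theta)\cdot W'_\theta]$ equals $\int\nabla h\cdot J_\theta\,p_0$. Hence

$$\partial_\theta(a_\theta p_0)=-\nabla\cdot(J_\theta p_0). \tag{9}$$

Suppose $0<a\le M$. The vector $m=-J_\theta(w)/a_\theta(w)$ is the mean of a distribution whose density is at most $M/a_\theta(w)$ times $p_0$. Jensen's inequality for $z\mapsto e^{m\cdot z}$ gives $e^{\|m\|^2}\le(M/a_\theta)e^{\|m\|^2/2}$. This is the familiar bound

$$\|J_\theta\|^2\le2a_\theta^2\log(M/a_\theta). \tag{10}$$

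*Remark 5:* Apply (9) to $a=(L-L_\gamma)p_\gamma/p_0$, for which $a_{\pi/2}=0$. Then $G_\gamma=(p_0/p_\gamma)\int_0^{\pi/2}J_\theta\,d\theta$ solves (3). Since $\|J_\theta\|\le\|a\|_\infty$, we have $\|G_\gamma\|_\infty\le\frac\pi2e^\gamma$. Together with (6), this shows that the worst-case size for exact tracking is $e^{\Theta(\Gamma)}$.

Both upper bounds come from repeated use of the following lemma, which describes one trip.

*Lemma 3:* Let $fp_0$ and $gp_0$ be probability densities at $L_1$ distance at most $2\alpha$, where $0<\alpha\le1/2$. Suppose $\log f$ and $\log g$ are smooth, with absolute values at most $H\ge1$ and gradient norms at most $\Lambda$. Then there are densities $r_up_0$ and fields $v_u$, for $0\le u\le1$, with $r_0=f$, $r_1=g$ and $\partial_u(r_up_0)=-\nabla\cdot(v_ur_up_0)$, such that

$$r_u\ge(1-\alpha)\min(f,g),\qquad\|\nabla\log r_u\|_\infty\le2\Lambda/\alpha, \tag{11}$$

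$$\|v_u\|_\infty^2\le70H,\qquad\int\|v_u\|^2r_up_0\le140\,\alpha H. \tag{12}$$

Moreover $\log r_u$ and $v_u$ are smooth in $w$, uniformly in $u$.

*Proof:* Put $s=\log(g/f)$ and $y=\sinh(s/2)$, and define the positive functions

$$b=\sqrt{fg}\,\big(\sqrt{y^2+1}-\sqrt{y^2+\alpha^2}\big),\qquad a^\pm=\sqrt{fg}\,\big(\sqrt{y^2+\alpha^2}\pm y\big).$$

Their logarithms are smooth. We have $f=b+a^-$ and $g=b+a^+$, so $a^-p_0$ and $a^+p_0$ have equal mass. This mass is at most $2\alpha$, because $a^++a^-\le|g-f|+2\alpha\sqrt{fg}$. Also $(1-b/f)(1-b/g)=\alpha^2$. The smaller factor is at most $\alpha$, so $b\ge(1-\alpha)\min(f,g)$.

The part $b$ stays in place. For $u\le1/2$ set $r_u=b+a^-_{\pi u}$, and for $u\ge1/2$ set $r_u=b+a^+_{\pi(1-u)}$. The definitions agree at $u=1/2$ because the masses are equal. By (9), the continuity equation holds with $v_u=\pi J^-_{\pi u}/r_u$ on the first half and $v_u=-\pi J^+_{\pi(1-u)}/r_u$ on the second.

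Let $x=(r_u-b)/r_u\in(0,1)$. We have $a^\pm\le e^H$ and $r_u\ge e^{-H}/2$. By (10),

$$\|v_u\|^2\le2\pi^2x^2\Big(\log\frac{e^H}{r_u}+\log\frac1x\Big)\le2\pi^2x\Big(2H+\log2+\frac1e\Big)\le70Hx.$$

This gives (12), since $\int x\,r_up_0\le2\alpha$.

Finally, the derivatives in $s$ of $\log(a^\pm/\sqrt{fg})$ and $\log(b/\sqrt{fg})$ are

$$\pm\frac12\sqrt{\frac{y^2+1}{y^2+\alpha^2}}\qquad\text{and}\qquad-\frac{y}{2\sqrt{y^2+\alpha^2}}.$$

Both have absolute value at most $1/(2\alpha)$, and $\|\nabla s\|\le2\Lambda$. So $a^\pm$ and $b$ have logarithmic gradients of norm at most $\Lambda+\Lambda/\alpha$. Such a bound is preserved by sums and by the operation $a\mapsto a_\theta$, which proves (11). ■

Next we schedule the trips. From (1),

$$\partial_\gamma p_\gamma=(L-L_\gamma)p_\gamma,\qquad A'=L_\gamma,\qquad|\log(p_\gamma/p_\beta)|\le|\gamma-\beta|.$$

The variance of $L$ is $A''\le1/4$, and $\int_0^\Gamma A''\le1$. Define

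$$\tau(\gamma)=\int_0^\gamma\sqrt{A''(\beta)+1/\Gamma}\,d\beta.$$

Then $\|\partial_\gamma p_\gamma\|_1\le\tau'\le\sqrt{5/4}$ and $\int_0^\Gamma(\tau')^2\le2$, whence $\tau(\Gamma)\le\sqrt{2\Gamma}$.

Take $\alpha=\epsilon/8$. Divide $[0,\Gamma]$ into intervals $I_j=[\gamma_{j-1},\gamma_j]$ of lengths $\Delta_j$, for $1\le j\le N$, as follows. The first and last have length $\alpha/2$. On the others, $\tau$ has equal increments lying between $\alpha/2$ and $\alpha$. Every increment of $\tau$ is then at most $\alpha$. On the inner intervals, Cauchy–Schwarz gives $\alpha^2/4\le\Delta_j\int_{I_j}(\tau')^2$. Consequently

$$N\le C\sqrt\Gamma/\alpha,\qquad\Delta_j\ge\alpha/3,\qquad\sum_j1/\Delta_j\le12/\alpha^2. \tag{13}$$

*Proof of Proposition 2:* Put $\pi_0=p_0$ and $\pi_N=p_\Gamma$. For $0<j<N$, let $\pi_j$ be the probability density proportional to

$$p_{\gamma_j}+\int_{I_j\cup I_{j+1}}\sqrt{(L-L_\beta)^2+1/\Gamma}\;p_\beta\,d\beta. \tag{14}$$

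The integrand dominates $|\partial_\beta p_\beta|$, so (14) dominates $p_\gamma$ for all $\gamma\in I_j\cup I_{j+1}$. By Jensen's inequality its mass is at most $1+2\alpha$. Since the end intervals have length $\alpha/2$, we obtain for every $j$

$$\min(\pi_{j-1},\pi_j)\ge(1-2\alpha)p_\gamma,\qquad\gamma\in I_j.$$

In particular $\|\pi_{j-1}-\pi_j\|_1\le4\alpha$. From (14), the function $\log(\pi_j/p_0)$ is smooth and bounded in absolute value by $3\Gamma$. Its gradient has norm at most $\Gamma K+\sqrt\Gamma K/2\le2\Gamma K$.

On $I_j$ run the trip from $\pi_{j-1}$ to $\pi_j$, with $2\alpha$ in place of $\alpha$ in Lemma 3. That is, set $u=(\gamma-\gamma_{j-1})/\Delta_j$ and $G_\gamma=-v_u/\Delta_j$. By (11), $q_\gamma\ge(1-2\alpha)^2p_\gamma\ge(1-\epsilon/2)p_\gamma$, and the last bound in (7) holds. By (12),

$$\|G_\gamma\|_\infty\le\frac{C\sqrt\Gamma}{\Delta_j},\qquad\mathcal S(G)\le CN\sqrt\Gamma,\qquad\mathcal E(G)\le C\alpha\Gamma\sum_j\frac1{\Delta_j}.$$

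Now apply (13). ■

*Proof of Theorem 1(a):* The case $\sigma=0$ is covered by Proposition 2. For $\sigma>0$ we make the trips so brief that the second term of (8) contributes almost nothing.

Suppose $q_{\gamma_{j-1}}=p_{\gamma_{j-1}}$. Use $G=0$ until gain $\gamma_j-\eta$, where $0<\eta<\min_j\Delta_j$. The family $p_\gamma$ satisfies the same Fokker–Planck equation as $q_\gamma$, with the added source $\partial_\gamma p_\gamma$. Markov kernels contract $L_1$, so Duhamel's formula gives

$$\|q_\gamma-p_\gamma\|_1\le\tau(\gamma)-\tau(\gamma_{j-1}),\qquad\text{and hence}\qquad\|q_{\gamma_j-\eta}-p_{\gamma_j}\|_1\le\alpha.$$

The ratio $\rho=q_\gamma/p_\gamma$ starts at $1$ and solves

$$\partial_\gamma\rho=\frac{\sigma^2}{2}(\nabla\cdot\nabla\rho+\nabla\log p_\gamma\cdot\nabla\rho)-(L-L_\gamma)\rho.$$

By the Feynman–Kac formula, $\rho(w)$ is the expectation of $\exp\{-\int(L-L_\beta)\,d\beta\}$ along a diffusion started at $w$. That diffusion has additive noise and a drift whose derivatives are all bounded. Hence $|\log\rho|\le\Gamma$, and $\log\rho$ is smooth with bounds independent of $\eta$.

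On $[\gamma_j-\eta,\gamma_j]$ run the trip from $q_{\gamma_j-\eta}$ to $p_{\gamma_j}$, with $H=2\Gamma$, using (8) with velocity $v_u/\eta$. By (11), the density stays within $3\alpha$ of $p_{\gamma_j}$, and so within $4\alpha$ of $p_\gamma$. It ends at $p_{\gamma_j}$, which continues the induction.

The velocity contributes at most $\sqrt{140\Gamma}$ to $\mathcal S(G)$ on each trip. The second term of (8) is bounded independently of $\eta$ and acts for total time $N\eta$. For small enough $\eta$, therefore, $\mathcal S(G)\le N\sqrt{140\Gamma}+1\le C\Gamma/\epsilon$. ■

## IV. A SINGLE RIDGE FUNCTION IS THE WORST CASE

The upper bound counts about $\sqrt\Gamma/\epsilon$ trips, each of length about $\sqrt\Gamma$. To match it, we build two modes at distance of order $\sqrt\Gamma$ whose weights oscillate about $\sqrt\Gamma$ times.

*Proof of Theorem 1(b):* Put $R=\sqrt\Gamma$. Fix an even smooth $\chi$ with values in $[0,1]$ that equals $1$ for $1/100\le|x|\le1$ and vanishes near $0$ and for $|x|\ge2$. Let

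$$f(x)=\frac14+\frac{|x|}{4R}\,\chi\Big(\frac xR\Big)+\frac{\sin x}{\Gamma}.$$

For large $\Gamma$ we have $0\le f\le1$ and $|f'|,|f''|\le1$.

Consider $\Gamma/2\le\gamma\le\Gamma$, and write $\mu=\gamma/(4R)\in[R/8,R/4]$ and $\beta=\gamma/\Gamma\in[1/2,1]$. Under $p_\gamma$, the coordinate $x=e_1\cdot w$ has an unnormalized density bounded above by

$$\exp\{-(|x|-\mu)^2/2+\beta\sin x\},$$

with equality for $R/100\le|x|\le R$. Normal tail bounds give $p_\gamma(|x|\le R/16)\le e^{-c\Gamma}$ and, for a scalar standard normal $Z$,

$$p_\gamma(x>0)=\frac12+\frac{\mathbb E\sinh(\beta\sin(\mu+Z))}{2\,\mathbb E\cosh(\beta\sin(\mu+Z))}+O(e^{-c\Gamma}). \tag{15}$$

At $\mu=\pi/2+k\pi$ the numerator is $(-1)^k\,\mathbb E\sinh(\beta\cos Z)$. Every odd moment of $\cos Z$ is positive, being a positive combination of the numbers $\mathbb E\cos jZ=e^{-j^2/2}$. Thus $\mathbb E\sinh(\beta\cos Z)\ge\beta e^{-1/2}$. The fraction in (15) has sign $(-1)^k$ and absolute value at least $e^{-1/2}/(4\cosh1)>0.09$. For large $\Gamma$ there are therefore at least $R/60$ disjoint intervals of gain, across each of which $p_\gamma(x>0)$ rises by at least $0.18$.

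Let $h(x)$ be nondecreasing, equal to $0$ to the left of $V=[-R/16,-R/32]$ and to $1$ to its right, with $h'\le C/R$ and $|h''|\le C/R^2$. Write $x_\gamma=e_1\cdot w_\gamma$. If $G$ tracks within $\epsilon\le1/100$, then $\mathbb Eh(x_\gamma)$ rises by at least $0.1$ across each of these intervals.

On $V$ the unmodified drift points to the left, since

$$\partial_x\log p_\gamma=-\mu-x+\beta\cos x\le-R/16+1<0.$$

Itô's formula, with $\sigma\le1$, gives for almost every $\gamma$

$$\frac{d}{d\gamma}\mathbb Eh(x_\gamma)\le\frac CR\,\mathbb E\big[\|G_\gamma(w_\gamma)\|1_V(x_\gamma)\big]+\frac C{R^2}. \tag{16}$$

Integrate over the intervals. The left side contributes at least $R/600$ and the last term at most $C$. Hence

$$\int_{\Gamma/2}^\Gamma\mathbb E\big[\|G_\gamma(w_\gamma)\|1_V(x_\gamma)\big]\,d\gamma\ge c\Gamma. \tag{17}$$

Tracking also gives $\mathbb P(x_\gamma\in V)\le\epsilon'$, where $\epsilon'=\epsilon+e^{-c\Gamma}$. So the left side of (17) is at most $\epsilon'\mathcal S(G)$. By Cauchy–Schwarz it is also at most $\sqrt{\epsilon'\Gamma\mathcal E(G)}$. This proves (6). ■

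*Remark 6:* In this example the good modifiers do not solve (3) even approximately. If $e_\gamma$ is the residual in (3), integration by parts gives

$$\frac{d}{d\gamma}\int h\,p_\gamma\le\frac CR\,e^{-c\Gamma}\|G_\gamma\|_\infty+\|e_\gamma\|_1.$$

So any field with $\int\|e_\gamma\|_1d\gamma\le\sqrt\Gamma/1000$ has exponential size. A method that insists on a small residual excludes every modifier of polynomial size, including those that track.

## V. IMPLICATIONS FOR DISCRETE CHAINS AND LARGE GAINS

We now obtain the conclusion sought in Proposition 2 of [1], with no hypothesis on the modifier.

*Proposition 4:* Let $0<\epsilon\le1$, let $T\ge\max\{\Gamma,\,4\Gamma^3K^2/\epsilon^2\}$ be an integer, and let $\delta^2=\Gamma/T$. There are fields $G_t$ with

$$\|G_t(w)\|\le C(\sqrt\Gamma+\Gamma K)/\epsilon+\delta^2\|w\|/2$$

for which the density of $w_t$ in (4) is within $2\epsilon$ of $p_{\gamma_t}$ for every $0\le t\le T$.

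*Remark 7:* The dimension does not appear. For a ridge superposition, $K\le\frac1n\sum_i\|f_i'\|_\infty\|x_i\|$. Errors do not accumulate, because each step undoes the smoothing caused by the noise of the step before.

*Proof:* Let $r^tp_0$ be the density $q_{\gamma_t}$ of Proposition 2. Let $F_t$ be the map of that flow from gain $\gamma_{t-1}$ to gain $\gamma_t$. It moves points by at most $C\delta^2\sqrt\Gamma/\epsilon$.

Choose $\omega\in(0,\pi/2]$ with $\sin\omega=\delta$, and apply (9) to $a=r^t$. Gaussian integration by parts gives $J_\theta=-\sin\theta\,\mathbb E\nabla a(w\cos\theta+Z\sin\theta)$. By (7), the velocity $J_\theta/a_\theta$ has norm at most $(C\Gamma K/\epsilon)\sin\theta$. Running this flow backward gives a map $D_t$ that carries $r^t_\omega p_0$ to $r^tp_0$. Since $1-\cos\omega\le\delta^2$, it moves points by at most $C\delta^2\Gamma K/\epsilon$. Set

$$w_t=\cos\omega\;F_t(D_{t-1}(w_{t-1}))+\delta Z_t.$$

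Since $r^0=1$, induction shows that $w_t$ has density exactly $r^t_\omega p_0$. This is the chain (4) with

$$\delta^2G_t(w)=\Big(1-\frac{\delta^2}2-\cos\omega\Big)w+\frac{\delta^2}2\gamma_{t-1}\nabla L(w)-\cos\omega\,\big[F_t(D_{t-1}(w))-w\big].$$

The first coefficient equals $(1-\cos\omega)^2/2\le\delta^4/2$, so the bound on $G_t$ follows.

Let $g=p_{\gamma_t}/p_0$. The operation $a\mapsto a_\omega$ contracts $L_1(p_0)$, so $\int|r^t_\omega-g_\omega|p_0\le\epsilon$. Finally,

$$\int|g_\omega-g|\,p_0\le\int_0^\omega\mathbb E|\nabla g(W_\theta)\cdot W'_\theta|\,d\theta\le\omega\int\|\nabla g\|p_0\le2\delta\Gamma K\le\epsilon.\qquad■$$

The objective function in Section IV changes with $\Gamma$. For a fixed objective function the price grows far more slowly.

*Proposition 5:* Let $\sigma=0$, $0<\epsilon\le1$ and $H=\log\sup(p_\Gamma/p_0)$. Some modifier tracks within $\epsilon$ and has

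$$\mathcal S(G)\le\frac C\epsilon\sqrt{(1+H\log\Gamma)\big(H+\log(6/\epsilon)\big)}.$$

*Remark 8:* Suppose $L$ attains its maximum at $w^*$. In the spirit of Lemma 1 of [1], use $A(\Gamma)\ge\Gamma\,\mathbb E_QL-D(Q\|p_0)$, where $D$ is Kullback divergence and $Q$ is normal with mean $w^*$ and covariance $(1+\Gamma K)^{-2}I$. This gives

$$H\le d\log(1+\Gamma K)+\|w^*\|^2/2+\sqrt d.$$

For fixed $L$ and $\epsilon$, the size is then $O((\log\Gamma)^{3/2})$.

*Proof:* The function $\gamma\sup L-A(\gamma)$ is nondecreasing and equals $H$ at $\Gamma$. So $p_\gamma\le e^Hp_0$ throughout, and $\int_0^\Gamma\gamma A''d\gamma=\Gamma A'(\Gamma)-A(\Gamma)\le H$. Cauchy–Schwarz on $[1,\Gamma]$ gives

$$\int_0^\Gamma\|\partial_\gamma p_\gamma\|_1d\gamma\le\int_0^\Gamma\sqrt{A''}\,d\gamma\le\frac12+\sqrt{H\log\Gamma}.$$

With $\alpha=\epsilon/6$, cut the path into at most $1+(\frac12+\sqrt{H\log\Gamma})/\alpha$ pieces of $L_1$ length at most $\alpha$. Apply Lemma 3 between the successive densities $(1-\alpha)p_{\gamma_j}+\alpha p_0$. Their ratios to $p_0$ lie between $\alpha$ and $e^H$, so each trip has size at most $\sqrt{70(H+\log(1/\alpha))}$. During a trip the density is within $3\alpha$ of its destination, which is within $3\alpha$ of $p_\gamma$. ■

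## VI. TRACKING BY AVERAGED TRANSPORT MAPS

A flow of moderate speed may still separate nearby starting points exponentially. A second construction avoids this along the whole path. It relies on the fact that $\log p_\gamma$ is linear in $\gamma$, apart from normalization.

*Proposition 6:* Let $\sigma=0$ and $0<\epsilon\le1$. There is a modifier with $\mathcal S(G)\le C\Gamma^2/\epsilon^{3/2}$ such that, at every gain, $q_\gamma\ge e^{-\epsilon/2}p_\gamma$ and the map $w_0\mapsto w_\gamma$ has Lipschitz constant at most $1+4\Gamma/\epsilon$.

Conversely, for $\Gamma\ge C$ there is an $L$ in dimension $\lfloor\Gamma/256\rfloor$ for which tracking within $\epsilon\le1/100$ forces a Lipschitz constant of at least $c\Gamma/(\epsilon+e^{-\Gamma/2})$.

*Remark 9:* For exact transport, the dimension-free Lipschitz bounds of [17], [18] are exponential in $\Gamma^2K^2$. Inequality (19) below is the concavity argument behind McCann's displacement convexity [19]. The converse uses Gaussian isoperimetry in the manner of [20], [21].

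We use the following facts [22], [23]. Between two positive $C^\infty$ densities on $\mathbb R^d$ with finite second moments, there is a transport map that is the gradient of a convex function. It is a $C^\infty$ diffeomorphism with positive definite derivative, and its inverse is the gradient of the Legendre transform. Let $S_\beta$ be this map from $p_\beta$ to $p_0$, so that $S_0$ is the identity. The next lemma adapts Caffarelli's maximum principle for increments [24].

*Lemma 7:* $\|S_\beta(w)-w\|\le2\sqrt\beta$ for all $w$.

*Proof:* Let $\beta>0$ and $\nabla\varphi=S_\beta^{-1}$, with $\min\varphi=0$. We first check growth, with constants that may depend on $d$ and $\beta$. If $y_0=\nabla\varphi(x_0)\ne0$, monotonicity gives $\|\nabla\varphi\|\ge\|y_0\|/3$ on the unit ball about $x_0+2y_0/\|y_0\|$. Comparing the mass of this ball with the Gaussian tail of $p_\beta$ shows that $\nabla\varphi$ grows at most linearly. The same argument applies to $S_\beta$, so by Legendre duality $\varphi$ grows at least quadratically.

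For a unit vector $e$ and $\eta>0$, the maximum

$$M(r)=\max_x\{\varphi(x+re)-(1+\eta)\varphi(x)-r\,e\cdot x\}$$

is therefore attained. The function $M$ is convex and $M(0)=0$.

Let $x$ be a maximizer for $r=\sqrt\beta$, and put $y=(1+\eta)\nabla\varphi(x)$. Then $\nabla\varphi(x+re)=y+re$ and $\nabla^2\varphi(x+re)\preceq(1+\eta)\nabla^2\varphi(x)$. The change of variables formula reads

$$\log\det\nabla^2\varphi(x)=\tfrac12\|\nabla\varphi(x)\|^2-\tfrac12\|x\|^2-\beta L(\nabla\varphi(x))+A(\beta). \tag{18}$$

Subtract (18) at $x$ from (18) at $x+re$, and use $\|y\|\ge\|\nabla\varphi(x)\|$. This gives $r\,e\cdot(y-x)\le\beta+d\eta$. So $M$ has at $\sqrt\beta$ the subgradient

$$e\cdot(y+re-x)\le2\sqrt\beta+d\eta/\sqrt\beta.$$

By convexity, this also bounds $M(s)/s$ for $0<s\le\sqrt\beta$. Insert an arbitrary $x$ in the definition of $M(s)$, and let $\eta\to0$ and then $s\to0$. We obtain $e\cdot(\nabla\varphi(x)-x)\le2\sqrt\beta$. ■

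*Proof of Proposition 6:* Let $U=\sum_it_iS_{\beta_i}$ be a convex combination with $\sum_it_i\beta_i=\gamma$. Both $\log p_0$ and $\log\det$ are concave, so

$$p_0(U)\det\nabla U\ge\prod_ip_{\beta_i}^{t_i}=p_\gamma\exp\Big\{A(\gamma)-\sum_it_iA(\beta_i)\Big\}. \tag{19}$$

Put $\Gamma'=\Gamma+\epsilon/4$, $\kappa=1-\Gamma/\Gamma'$ and $N=\lceil\sqrt{\Gamma'/\epsilon}\,\rceil$. Cut $[0,\Gamma']$ into $N$ intervals on which $\beta/\Gamma'+A'(\beta)$ has equal increments, each at most $2/N$. Let $\hat S_\beta$ and $\hat A(\beta)$ be the piecewise linear interpolants on this grid. Convexity of $A$ gives, on each interval,

$$\hat A-A\le\tfrac14\,\Delta\beta\,\Delta A'\le\Gamma'/(4N^2)\le\epsilon/4.$$

Define

$$U_\gamma=\kappa S_0+(1-\kappa)\hat S_\beta,\qquad\beta=\gamma/(1-\kappa).$$

This is a gradient with $\nabla U_\gamma\succeq\kappa I$, and $U_0$ is the identity. So $w_\gamma=U_\gamma^{-1}(w_0)$ is well defined, with Lipschitz constant at most $1/\kappa=1+4\Gamma/\epsilon$. Its density is the left side of (19). Since $A\ge0$, $A'\le1$ and $\beta-\gamma\le\epsilon/4$, the exponent in (19) is at least $A(\gamma)-\hat A(\beta)\ge-\epsilon/2$.

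The flow has modifier $G_\gamma=(\nabla U_\gamma)^{-1}\partial_\gamma U_\gamma$. By Lemma 7 it is bounded, and $\mathcal S(G)\le4N\sqrt{\Gamma'}/\kappa\le C\Gamma^2/\epsilon^{3/2}$.

For the converse, let $R=\sqrt\Gamma$ and $d=\lfloor\Gamma/256\rfloor$. Take a maximal $R$-separated set $z_1,\dots,z_n$ on the sphere of radius $R$. A cap of angular radius $\pi/3$ has normalized area at most $e^{-d/8}$ [25], so $n\ge e^{d/8}$. Let $L$ be a sum of identical radial bumps with values in $[0,1]$. The $i$th equals $1$ within $R/8$ of $z_i$ and is supported in the ball $E_i$ of radius $R/4$ about $z_i$.

Since $R/8\ge2\sqrt d$, each inner ball has $p_0$ mass at least $\frac34e^{-\Gamma/2}$. Hence $e^{A(\Gamma)}\ge\frac34e^{\Gamma/2}$. Under $p_\Gamma$ the balls $E_i$ have equal masses, by rotation invariance of $p_0$, and their total mass is at least $1-2e^{-\Gamma/2}$. Put $m_i=\min\{q_\Gamma(E_i),1/n\}$. Tracking gives $\sum_im_i\ge1-\epsilon'$, where $\epsilon'=\epsilon+2e^{-\Gamma/2}$.

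Suppose $w_0\mapsto w_\Gamma$ has Lipschitz constant $\lambda$. Let $\Phi$ be the normal distribution function. For large $\Gamma$, $\Phi^{-1}(1/n)\le-2c_1R$ with an absolute $c_1>0$. Set $\rho=\min\{R/(4\lambda),c_1R\}$. The open $\rho$-neighborhoods of the preimages of the $E_i$ are disjoint.

By Gaussian isoperimetry [26], the $\rho$-neighborhood of a set of $p_0$ mass at least $m_i$ has mass at least $\Phi(\Phi^{-1}(m_i)+\rho)$. Because $(\log\Phi)'(x)\ge|x|$ for $x<0$, this is at least $m_ie^{c_1R\rho}$. Summing gives $c_1R\rho\le-\log(1-\epsilon')\le2\epsilon'$. For large $\Gamma$ this rules out $\rho=c_1R$, and so $\lambda\ge c_1\Gamma/(8\epsilon')$. ■

In conclusion, the exponential size of the modifier comes from insisting on equation (3). With a tolerance $\epsilon$, the worst-case size of the modifier and the worst-case Lipschitz constant of the flow are each of order $\Gamma/\epsilon$. We have attained these two orders by different flows, and we do not know whether one flow can attain both. The remaining obstacle to adaptive annealing of ridge superpositions is the evaluation of a suitable modifier. Remark 6 shows that the search for one should include fields that are far from solving (3).
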